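\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fs}{f_{\cS}}
\newcommand{\ft}{f_{\cT}}
\newcommand{\hfs}{\widehat f_{\cS}}
\newcommand{\hft}{\widehat f_{\cT}^{H}}
\newcommand{\hs}{h_{\cS}}
\newcommand{\ns}{n_{\cS}}
\newcommand{\nt}{n_{\cT}}
\newcommand{\oh}{\overline h}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}
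\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[A short proof for localized transfer learning]{A short proof of the risk bound for tessellation localized transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Halconruy, Bobbia and Lejamtel estimate a target regression function by fitting, on each cell of a partition, an affine function of an estimated source function. We give a short, self-contained proof of their main risk bound, for the same estimator. It uses one normal equation per cell and pointwise moments of the source error. No oracle estimator, control of random slopes or uniform convergence theorem is needed. The argument also gives a stronger bound, whose constants remain fixed as the partition is refined. Two corrections to the original statements are necessary. An accuracy condition on the source estimator, used in the original proof but absent from the theorem, cannot be dropped. The accompanying minimax lower bound is false as stated, and we prove a corrected version.
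\end{abstract}

\maketitle

\section{Introduction}

Transfer learning uses data from a well-documented source task to improve prediction on a target task with few observations. In regression, a simple way to do so is to estimate the source function first and then use its fitted values as a covariate for the target responses. If the two functions are related in a simple way, the target sample only has to determine a few coefficients. Since the relation may change across the covariate space, it is natural to fit these coefficients locally.

Halconruy, Bobbia and Lejamtel \cite{HBL} formalize this idea in a \textbf{local linear transfer model}. Their main upper bound \cite[Theorem~2]{HBL} controls the excess risk on a fixed tessellation by an approximation term, a target term and a source term. Its proof passes through a population linearization and an oracle estimator that knows the source function. It requires a tail bound for that oracle, a comparison of the oracle with the actual estimator, a bound on the random fitted slopes, and uniform convergence results for kernel regression.

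In this work, we analyze the estimator directly. Given the source sample, it is a weighted least-squares fit with two known features, and the source error is part of the misspecification. In the normal equation, this error is multiplied by the \emph{true} slope, which is deterministic. Moreover, it enters only through its $\LL^2$ norm under a measure that does not depend on the source sample, so pointwise moments suffice to control it. The only probabilistic results we import for the upper bound are the inequalities of Bernstein and Chernoff.

The statements in \cite{HBL} need two corrections. First, the proof of their Theorem~2 invokes a smallness condition on the source error which the theorem does not list. We prove the full bound under this condition, and also under an explicit condition on the source sample size. An example shows that the bound is false if both are omitted. Second, their lower bound \cite[Theorem~5]{HBL} cannot hold for all sample sizes. We replace it by a bound that agrees with it when the tessellation balances bias and variance, the source sample is the larger one, and the transfer relation is at least as smooth as the regression functions.

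\subsection{Related work}
We know of no proof of this risk bound other than the one in \cite{HBL}. The model and our tools have the following precedents.

\medskip
\noindent\textit{\underline{Transfer through transformations.}}
Du et al.\ \cite{Du} link source and target by transformation functions, and Minami et al.\ \cite{Minami} study affine transformations. Transfer functions attached to the cells of a partition were used for classification by Reeve, Cannings and Samworth \cite{RCS}.

\medskip
\noindent\textit{\underline{Regression on estimated covariates.}}
Mammen, Rothe and Schienle \cite{MRS} expand a local linear estimator with generated covariates around its oracle version. Closest to our viewpoint are Bing, He and Wang \cite{BHW}. For kernel ridge regression, they compare the estimator with a fixed function evaluated at the predicted feature, so that the first-stage error appears additively, in mean square. We use the same comparison.

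\medskip
\noindent\textit{\underline{Kernel smoothing.}}
Our use of the normal equation follows the classical analysis of local polynomials \cite[Section~1.6]{Tsy}. The Lipschitz perturbation of the Gram matrix appears in the proof of \cite[Lemma~2]{HBL}, and we reprove it. Lemma~\ref{lem:NW} is a higher-moment form of the standard analysis of kernel regression \cite[Chapter~5]{GKKW}; see also \cite{DL}. The lower bound uses the usual hypercube of bumps \cite[Chapter~2]{Tsy}.

\subsection{Organization of the paper}
Section~\ref{sec:setting} recalls the model and the estimator. The results are stated in Section~\ref{sec:bounds} and illustrated in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open. Appendices~\ref{app:prelim} and~\ref{app:upper} contain the entire proof of the upper bounds. Appendix~\ref{app:lower} treats the lower bound.

\section{Problem formulation and algorithm}\label{sec:setting}

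\subsection{Statistical setting}
We observe independent pairs $(X_i,Y_i)\in[0,1]^d\times\R$ with
\[
Y_i=\fs(X_i)+\varepsilon_i\quad(i\in\cS),\qquad
Y_i=\ft(X_i)+\varepsilon_i\quad(i\in\cT).
\]
The sample sizes are $\ns$ and $\nt$. The estimator is trained on a fixed subset $\cT_1\subset\cT$ of size $n$. If $\mu$ is the law of the target covariates, the excess quadratic risk of a predictor $g$ is
$\cR(g)-\cR(\ft)=\|g-\ft\|_{\LL^2(\mu)}^2$.
We write $|\cdot|$ for the Euclidean norm, and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a random variable or vector $Z$.

\begin{ass}[Local linear transfer]\label{ass:transfer}
There are $\alpha=1+\beta_{\rm loc}\in[1,2]$, $\mathfrak l_{\rm loc}>0$ and functions $a^\star,b^\star$ such that, for all $x,x'\in[0,1]^d$,
\[
\big|\ft(x)-a^\star(x')\big(\fs(x)-\fs(x')\big)-b^\star(x')\big|
\le \mathfrak l_{\rm loc}|x-x'|^{\alpha}.
\]
\end{ass}

\subsection{Algorithm}
Let $H=(\cA_\ell)_{\ell\in[L]}$ be a partition of $[0,1]^d$ into cells of positive volume, with anchor points $x_\ell\in\cA_\ell$. Put
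\[
I_\ell=\{i\in\cT_1:X_i\in\cA_\ell\},\qquad n_\ell=\#I_\ell,\qquad n_{\min}=\min_\ell n_\ell .
\]
Fix kernels $K,K_x,K_z$ and bandwidths $\hs,h,\oh>0$.

\smallskip
\noindent\textbf{Step 1: Source estimator.} With the convention $0/0=0$, let
\[
\hfs(x)=\frac{\sum_{i\in\cS}K(|X_i-x|/\hs)Y_i}{\sum_{i\in\cS}K(|X_i-x|/\hs)} .
\]
The true and estimated scores on $\cA_\ell$, and their rescaled versions, are
\[
z_\ell=\fs-\fs(x_\ell),\quad \wh z_\ell=\hfs-\hfs(x_\ell),\quad
u_\ell=z_\ell/\oh,\quad \wh u_\ell=\wh z_\ell/\oh .
\]
For $i\in I_\ell$, denote their values at $X_i$ by $Z_i,\wh Z_i,U_i,\wh U_i$, and put $\kappa_i=K_x(|X_i-x_\ell|/h)$.

\smallskip
\noindent\textbf{Step 2: Cellwise fit.} With $v(t)=(1,t)^\top$, choose
\[
\wh\theta_\ell\in\argmin_{\theta\in\R^2}\ \sum_{i\in I_\ell}\kappa_iK_z(|\wh U_i|)\big(Y_i-\theta^\top v(\wh U_i)\big)^2 .
\]

\noindent\textbf{Step 3: Prediction.} Set $\hft=\wh\theta_\ell^{\,\top}v(\wh u_\ell)$ on $\cA_\ell$.

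\smallskip
\noindent This is Algorithm~1 of \cite{HBL}, with its intercept $b$ and slope $a$ written as $\theta=(b,a\oh)^\top$.

\section{Risk bounds for the transfer estimator}\label{sec:bounds}

\subsection{Assumptions}
The following hypotheses are taken from \cite[Theorem~2]{HBL}. We omit those that our proof does not use.

\begin{ass}[Design and noise]\label{ass:design}
In each sample, the covariates are i.i.d.\ with a density bounded above and away from zero. For all $i$, $\E[\varepsilon_i\mid X_i]=0$ and $\E[e^{|\varepsilon_i|/\sigma}\mid X_i]\le2$.
\end{ass}

\begin{ass}[Regularity]\label{ass:reg}
The functions $\fs$ and $\ft$ belong to H\"older balls, and $\beta>0$ is the exponent of $\fs$. In particular, with $\gamma=\min(\beta,1)$ and some constant $F$,
\[
\|\fs\|_\infty,\ \|\ft\|_\infty\le F,\qquad |\fs(x)-\fs(x')|\le F|x-x'|^\gamma .
\]
\end{ass}

\begin{ass}[Kernels]\label{ass:kernels}
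The kernels $K,K_x,K_z:\R_+\to\R_+$ are bounded, vanish outside $[0,1]$ and have positive integral. The kernel $K_z$ is Lipschitz on $\R_+$.
\end{ass}

\begin{ass}[Tessellation and local design]\label{ass:gram}
There are positive constants $\mathfrak c_\Delta,\mathfrak c_{\rm mass},\lambda_-,\lambda_+$ such that every cell satisfies $\operatorname{diam}\cA_\ell\le\mathfrak c_\Delta L^{-1/d}$, $n_\ell\ge\mathfrak c_{\rm mass}nh^d$ and
\[
\lambda_-\mathrm I_2\preceq\Gamma_\ell:=\frac1{n_\ell h^d\oh}\sum_{i\in I_\ell}\kappa_iK_z(|U_i|)\,v(Z_i)v(Z_i)^\top\preceq\lambda_+\mathrm I_2 .
\]
\end{ass}

The noise bound is conditional on the covariates, as in Appendices~A and~E of \cite{HBL}. H\"older balls are understood, as usual, to bound the function and its lower-order derivatives. The weights in $\Gamma_\ell$ are those defined in \cite[Appendix~A]{HBL}. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, the kernels and the constants in the hypotheses in force.

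Assumption~\ref{ass:gram} is a property of the target covariates. \textbf{In Section~\ref{sec:upper} and Appendix~\ref{app:upper}, all probabilities and moments are conditional on these covariates.}

\subsection{Nonasymptotic risk upper bounds}\label{sec:upper}

\subsubsection{The bound for a fixed tessellation}
We use the source bandwidth exponent $1/(2\beta+d)$ of \cite[Appendix~E]{HBL}. In their Algorithm~1, $\beta$ and $d$ are interchanged.

\begin{thm}[{Fixed tessellation rate; cf.\ \cite[Theorem~2]{HBL}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:transfer}--\ref{ass:gram} hold and $\hs=\ns^{-1/(2\beta+d)}$. There are $c,C>0$ with the following property. Let $\delta\in(0,1)$ satisfy $nh^d\oh\gtrsim\log(1/\delta)$, and let $\cB$ be the event that the inequality
\begin{multline}\label{eq:main}
\cR(\hft)-\cR(\ft)\le C\Big[L^{-2(1+\beta_{\rm loc})/d}+\frac{\log(L/\delta)}{nh^d\oh}\\
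+\log(L/\delta)\big(1+\log(L/\delta)\big)\,\ns^{-\frac{2\beta}{2\beta+d}}\Big]
\end{multline}
fails. Then:
\begin{enumerate}[(i)]
\item $\P\big(\cB\cap\{\|\hfs-\fs\|_\infty\le c\oh\}\big)\le\delta/8$;
\item $\P(\cB)\le\delta/4$ whenever $\log(8L/\delta)\,\ns^{-\beta/(2\beta+d)}\le c$.
\end{enumerate}
\end{thm}

\begin{rem}[Comparison with the original statement]
The event in (i) is the smallness hypothesis of \cite[Lemma~2]{HBL}, which is invoked in the proof of their Theorem~2. Part (ii) dispenses with that hypothesis. For $L/\delta\ge2$, it excludes only the case where the last term of \eqref{eq:main} already exceeds a fixed constant. Section~\ref{sec:counter} shows that \eqref{eq:main} can fail in that case.

In \cite{HBL}, the Gram condition is assumed on an event $\cE_{\rm ess}$, whose probability is controlled by their Assumption~11.1. Using that assumption at level $\delta/2$ turns (ii) into an unconditional bound with probability at least $1-\delta$.
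\end{rem}

\subsubsection{A bound that is stable under refinement}
The constants in Theorem~\ref{thm:main}, like those in \cite{HBL}, depend on $\lambda_\pm$. This is a serious limitation. The score $z_\ell$ is small on a small cell, so for fixed $\lambda_\pm$ Assumption~\ref{ass:gram} forces $L$ to be bounded; see \eqref{eq:scales}. We therefore prove a stronger result, under a condition that allows $L\to\infty$.

\begin{ass}[Rescaled local design]\label{ass:scaled}
There are $M\ge1$ and $B\ge0$ such that $\oh\le M$ and, for every $\ell$:
\begin{enumerate}[(a)]
\item $|\ft-a_\ell z_\ell-b_\ell|\le B$ on $\cA_\ell$, for some numbers $a_\ell,b_\ell$ with $|a_\ell|\le M$;
\item $|u_\ell|\le M$ on $\cA_\ell$, $n_\ell\ge1$, and
\[
G_\ell:=\frac1{n_\ell}\sum_{i\in I_\ell}\kappa_iK_z(|U_i|)\,v(U_i)v(U_i)^\top\succeq M^{-1}\mathrm I_2 .
\]
\end{enumerate}
\end{ass}

\begin{thm}[Moment bound]\label{thm:moment}
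Suppose that Assumptions~\ref{ass:design}--\ref{ass:kernels} and~\ref{ass:scaled} hold, and put
\[
r_q=\hs^{\gamma}+q\,(\ns\hs^d)^{-1/2}.
\]
There are $c,C>0$ and an event $\Omega\supset\{\|\hfs-\fs\|_\infty\le c\oh\}$ such that, for all $q\ge2$,
\begin{gather}
\Big\|\mathbf 1_\Omega\,\|\hft-\ft\|_{\LL^2(\mu)}\Big\|_q
\le C\Big(B+\sqrt{\frac q{n_{\min}}}+\frac q{n_{\min}}+r_q\Big),\label{eq:moment}\\
\P(\Omega^c)\le Le^{-q}\qquad\text{if }r_q\le c\oh.\label{eq:omega}
\end{gather}
The constants do not depend on $B$, $L$, the bandwidths or the sample sizes.
\end{thm}

\begin{rem}[Compositional model]
Suppose that $\ft=g_\ell\circ\fs$ on $\cA_\ell$, with $g_\ell$ in a H\"older ball of exponent $\beta_g>1$, and that $\operatorname{diam}\cA_\ell\lesssim L^{-1/d}$. Taylor's formula gives (a) with $B\lesssim L^{-\gamma\min(\beta_g,2)/d}$. Taking $q=2$ then yields an expectation bound on $\Omega$ for the model of \cite[Theorem~1]{HBL}.
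\end{rem}

\begin{rem}[Smooth source functions]
For $\beta>1$, the bias of the Nadaraya--Watson estimator is in general of order $\hs$ rather than $\hs^\beta$. This is why $\gamma$ appears in $r_q$. Theorem~\ref{thm:main} nevertheless holds for all $\beta>0$, because $L$ is bounded there and the first term of \eqref{eq:main} absorbs this bias.
\end{rem}

\subsection{Minimax lower bound in the local linear transfer model}
Let the noise be $\mathcal N(0,\sigma_0^2)$, with $\sigma_0>0$. Let $\cF$ be the set of pairs $(\fs,\ft)$ that lie in a fixed H\"older ball of exponent $\beta$ and satisfy Assumption~\ref{ass:transfer}. Define
\[
\mathfrak M=\inf_{\wh f}\ \sup_{\cF}\ \E\|\wh f-\ft\|_{\LL^2(\mu)}^2 .
\]
For a tessellation with $L^\star$ cells and smallest cell diameter $\Delta_{\min}$, Theorem~5 of \cite{HBL} asserts that
\begin{equation}\label{eq:claimed}
\mathfrak M\gtrsim\frac{L^\star}{\nt}+\Delta_{\min}^{2\alpha}+\ns^{-\frac{2\beta}{2\beta+d}} .
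\end{equation}
This is false. Fix the tessellation and let $\nt\to\infty$, so that the right-hand side stays bounded away from zero. Lemma~\ref{lem:NW}, applied to the target sample with $q=2$ and bandwidth $\nt^{-1/(2\gamma+d)}$, gives $\mathfrak M\lesssim\nt^{-2\gamma/(2\gamma+d)}\to0$. The following bound holds instead.

\begin{thm}[Corrected lower bound]\label{thm:lower}
Under the design condition of Assumption~\ref{ass:design}, and with $s=\max(\alpha,\beta)$,
\[
\mathfrak M\gtrsim\nt^{-\frac{2s}{2s+d}}+(\ns+\nt)^{-\frac{2\beta}{2\beta+d}} .
\]
\end{thm}

This recovers \eqref{eq:claimed} when $\beta\le\alpha$, $\ns\ge\nt$, $L^\star\asymp\nt^{d/(2\alpha+d)}$ and $\Delta_{\min}\asymp(L^\star)^{-1/d}$.

\section{Examples}\label{sec:examples}

\subsection{Arbitrarily fine tessellations}
Let $\fs$ be the first coordinate function, let $\mu$ be uniform, and let Assumption~\ref{ass:transfer} hold with $a^\star$ bounded. Take cubes of side $h=\oh=L^{-1/d}$ anchored at their centers, and kernels that are positive near $0$. After rescaling the cell, $G_\ell$ is an average of $n_\ell$ bounded i.i.d.\ matrices whose mean is positive definite and does not depend on $h$. By the Chernoff and Bernstein inequalities, with probability at least $1-CLe^{-cn/L}$ we have $n_{\min}\ge n/(2L)$, and Assumption~\ref{ass:scaled} holds with a fixed $M$ and $B\lesssim L^{-\alpha/d}$. Theorem~\ref{thm:moment} thus applies uniformly in $L$, whereas Assumption~\ref{ass:gram} would require $\lambda_-/\lambda_+\le h^2$.

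\subsection{A condition on the source estimator is necessary}\label{sec:counter}
Take $d=\beta=1$, uniform designs and $\fs(x)=\ft(x)=x$. The target is noiseless and the source noise is uniform on $[-1,1]$. Use a single cell with anchor $1/2$, and
\[
\ns=3,\quad \hs=3^{-1/3},\quad h=0.3,\quad K=K_x=\tfrac12\mathbf 1_{[0,1]},\quad K_z(t)=(1-t)_+ .
\]
Fix any $\oh\ge4$. Since $|\wh z_1|\le3$, the effective sample size of \cite[Assumption~11]{HBL} is the number of target points in $[0.2,0.8]$. By the law of large numbers, all hypotheses listed in \cite[Theorem~2]{HBL} hold, with fixed constants, with probability tending to one as $n\to\infty$.

Label the source observations $1,2,3$. For $0<t\le0.1$, consider the event
\begin{gather*}
X_1\in[0.4,0.6],\quad X_2\in[0,0.01],\quad X_3\in[0.2,0.21],\\
Y_1\in[0.9,1],\quad Y_3\in[0,0.1],\quad 0<|Y_1+Y_3-2Y_2|\le6t .
\end{gather*}
It has probability $c_1t$, for a numerical constant $c_1>0$. On this event, put $t_1=X_2+\hs\in(0.69,0.71)$ and $t_2=X_3+\hs\in(0.89,0.91)$. On the intervals $[0,t_1]$, $(t_1,t_2]$ and $(t_2,1]$, the estimated score takes the respective values
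\[
0,\qquad J_1=\tfrac16(Y_1+Y_3-2Y_2),\qquad J_2=\tfrac13(2Y_1-Y_2-Y_3),
\]
where $0<|J_1|\le t$ and $J_2\ge1/4$.

The fit sees only the first two values. Hence its intercept $\wh b$ is the mean of the target points in $[0.2,t_1]$, and $\wh b+\wh aJ_1$ is their mean in $(t_1,0.8]$. On an event for the target design whose probability tends to one, these means are at most $0.5$ and at least $0.69$, respectively. Then $|\wh a|\ge0.19/t$, so
\[
|\hft-\ft|\ge\frac{0.19}{4t}-1\qquad\text{on }[0.91,1].
\]
Take $t$ small, $\delta=c_1t/4$, and then $n$ large. The excess risk is $\gtrsim t^{-2}$ with probability at least $3\delta$, while the right-hand side of \eqref{eq:main} is $O(\log^2(1/t))$. So \cite[Theorem~2]{HBL} fails as printed. Since $\|\hfs-\fs\|_\infty\le2$ and $\oh\ge4$ is arbitrary, the example also shows that the constant $c$ in Theorem~\ref{thm:main}(i) cannot depend on the kernels alone.

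\section{Conclusion and prospects}\label{sec:conclusion}
Treating the source error as misspecification reduces the risk bound of \cite{HBL} to a deterministic inequality on each cell and two moment estimates. We have not revisited their tessellation selection step. Nor do we claim minimax optimality over all of $\cF$, since the upper bounds need a Gram condition that some members of $\cF$ violate. A regularized cellwise fit is a natural candidate for removing both this condition and the condition on the source estimator.

\appendix

\section{Useful preliminary results}\label{app:prelim}

We use two classical inequalities. Let $\varepsilon_i$ be independent and centered, with $\E e^{|\varepsilon_i|/\sigma}\le2$. Integrating Bernstein's tail bound \cite[Theorem~2.8.2]{Ver} gives, for real numbers $w_i$ and $q\ge2$,
\begin{equation}\label{eq:bernstein}
\Big\|\sum_iw_i\varepsilon_i\Big\|_q\le C\sigma\Big(\sqrt{q\textstyle\sum_iw_i^2}+q\max_i|w_i|\Big).
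\end{equation}
If $D$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound \cite[Theorem~2.3]{McD} gives $\P(D\le\E D/2)\le e^{-\E D/8}$.

\begin{lem}[Pointwise source error]\label{lem:NW}
Under Assumptions~\ref{ass:design}--\ref{ass:kernels}, if $q\ge2$ and $r_q\le1/2$, then $\|\hfs(x)-\fs(x)\|_q\lesssim r_q$ for every $x\in[0,1]^d$.
\end{lem}

\begin{proof}
Put $m=\ns\hs^d$. The condition $r_q\le1/2$ gives $\hs\le1/2$ and $q\le\sqrt m$. Let $k_i=K(|X_i-x|/\hs)/\|K\|_\infty$ and $D=\sum_{i\in\cS}k_i$. The cube contains an orthant of the ball with center $x$ and radius $\hs$, so $\E D\ge cm$. Chernoff's bound yields
\[
\big\|\min(1,D^{-1/2})\big\|_q\lesssim m^{-1/2}+e^{-cm/(8q)}\lesssim m^{-1/2}+q/m\lesssim m^{-1/2}.
\]
Now condition on the source covariates. If $D>0$, then
\[
|\hfs(x)-\fs(x)|\le F\hs^\gamma+\Big|\sum_i\frac{k_i}D\varepsilon_i\Big|,
\qquad \sum_i\frac{k_i^2}{D^2}\le\min(1,D^{-1}).
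\]
By \eqref{eq:bernstein}, the conditional $\LL^q$ norm of the error is $\lesssim\hs^\gamma+q\min(1,D^{-1/2})$. This also holds if $D=0$, since the error is then at most $F$. Taking the $\LL^q$ norm over the source covariates proves the lemma.
\end{proof}

\section{Proofs of Section 3.2: Upper bounds}\label{app:upper}

\subsection{Proof of Theorem 2 (moment bound)}
Let $P_\ell$ be the empirical distribution of $(X_i)_{i\in I_\ell}$, and let $\mu_\ell=\mu(\,\cdot\mid\cA_\ell)$. For a constant $c_0\in(0,1]$ chosen below, define
\[
\eta_\ell=\|\wh z_\ell-z_\ell\|_{\LL^2(P_\ell+\mu_\ell)},\qquad
\Omega=\Big\{\max_\ell\eta_\ell\le c_0\oh\Big\}.
\]
Since $\eta_\ell\le3\|\hfs-\fs\|_\infty$, the inclusion in the theorem holds for $c\le c_0/3$.

\medskip
\noindent\textbf{Step 1: A deterministic bound on each cell.}
Work on $\Omega$. The matrix function $Q(t)=K_z(|t|)v(t)v(t)^\top$ is Lipschitz on $\R$, because $K_z$ is Lipschitz with compact support. The Gram matrix of the fit, $\wh G_\ell=n_\ell^{-1}\sum_{i\in I_\ell}\kappa_iQ(\wh U_i)$, therefore satisfies
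\[
\|\wh G_\ell-G_\ell\|_{\rm op}\lesssim\int|\wh u_\ell-u_\ell|\,dP_\ell\le\eta_\ell/\oh\le c_0 .
\]
Fix $c_0$ so small that this implies $\wh G_\ell\succeq(2M)^{-1}\mathrm I_2$.

Put $\theta_\ell=(b_\ell,a_\ell\oh)^\top$, and consider its residual with respect to the \emph{estimated} features:
\[
\rho=\ft-\theta_\ell^\top v(\wh u_\ell)=(\ft-a_\ell z_\ell-b_\ell)-a_\ell(\wh z_\ell-z_\ell).
\]
Its norms in $\LL^2(P_\ell)$ and $\LL^2(\mu_\ell)$ are at most $B+M\eta_\ell$. Since $Y_i=\theta_\ell^\top v(\wh U_i)+\rho(X_i)+\varepsilon_i$, the normal equation reads
\[
\wh G_\ell(\wh\theta_\ell-\theta_\ell)=\frac1{n_\ell}\sum_{i\in I_\ell}w_i\,\rho(X_i)+\xi_\ell,
\qquad \xi_\ell:=\frac1{n_\ell}\sum_{i\in I_\ell}w_i\varepsilon_i,
\]
where $w_i=\kappa_iK_z(|\wh U_i|)v(\wh U_i)$. These vectors vanish unless $|\wh U_i|\le1$, so $|w_i|\lesssim1$, on or off $\Omega$. Hence $|\wh\theta_\ell-\theta_\ell|\lesssim B+\eta_\ell+|\xi_\ell|$.

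On $\cA_\ell$ we have $\hft-\ft=(\wh\theta_\ell-\theta_\ell)^\top v(\wh u_\ell)-\rho$, and $\|\wh u_\ell\|_{\LL^2(\mu_\ell)}\le M+1$. Therefore
\begin{equation}\label{eq:cell}
\|\hft-\ft\|_{\LL^2(\mu_\ell)}\lesssim B+\eta_\ell+|\xi_\ell|\qquad\text{on }\Omega .
\end{equation}

\medskip
\noindent\textbf{Step 2: Moments.}
Given the source sample, the $w_i$ are deterministic. Applying \eqref{eq:bernstein} to both coordinates gives $\|\xi_\ell\|_q\lesssim\sqrt{q/n_\ell}+q/n_\ell$.

The measure $P_\ell+\mu_\ell$ has mass $2$ and does not depend on the source sample. If $r_q\le1/2$, Minkowski's inequality in $\LL^{q/2}$ and Lemma~\ref{lem:NW} give
\begin{equation}\label{eq:eta}
\|\eta_\ell\|_q^2\le\int\|\wh z_\ell(x)-z_\ell(x)\|_q^2\,d(P_\ell+\mu_\ell)(x)\lesssim r_q^2 .
\end{equation}
If $r_q>1/2$, then $\mathbf 1_\Omega\eta_\ell\le M\lesssim r_q$. Thus $\|\mathbf 1_\Omega\eta_\ell\|_q\lesssim r_q$ in both cases.

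Finally, $\|\hft-\ft\|^2_{\LL^2(\mu)}=\sum_\ell\mu(\cA_\ell)\|\hft-\ft\|^2_{\LL^2(\mu_\ell)}$, with weights that sum to one. So \eqref{eq:cell} and the triangle inequality in $\LL^{q/2}$ prove \eqref{eq:moment}.

If $r_q\le c\oh$ with $c\le1/(2M)$, then \eqref{eq:eta} applies. Markov's inequality gives $\P(\eta_\ell>c_0\oh)\le(Cc/c_0)^q\le e^{-q}$ for $c$ small enough. Summing over $\ell$ proves \eqref{eq:omega}. \qed

\subsection{Proof of Theorem 1 (fixed tessellation rate)}\ 

\smallskip
\noindent\textbf{Step 1: Verification of Assumption~\ref{ass:scaled}.}
The ratio $(\Gamma_\ell)_{22}/(\Gamma_\ell)_{11}$ is a weighted mean of the $Z_i^2$, and is at least $\tau^2:=\lambda_-/\lambda_+$. Each cell therefore contains a point $X_i$ with positive weight and $|Z_i|\ge\tau$. At this point,
\[
\tau\le|Z_i|\le\min\big\{\oh,\ Fh^\gamma,\ F(\mathfrak c_\Delta L^{-1/d})^\gamma\big\}.
\]
Together with $\lambda_-\le(\Gamma_\ell)_{11}\lesssim(h^d\oh)^{-1}$, this gives
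\begin{equation}\label{eq:scales}
h\asymp\oh\asymp L\asymp1 .
\end{equation}
We have $G_\ell=h^d\oh\,S\Gamma_\ell S$ with $S=\operatorname{diag}(1,1/\oh)$, and $|u_\ell|\le2F/\oh$. Hence $\oh\le M$ and (b) hold for some $M\lesssim1$.

For (a), take $a_\ell=a^\star(x_\ell)$, $b_\ell=b^\star(x_\ell)=\ft(x_\ell)$ and $B=\mathfrak l_{\rm loc}(\mathfrak c_\Delta L^{-1/d})^\alpha$. Assumption~\ref{ass:transfer} gives the required approximation. Evaluated at the point $X_i$ above, it also gives $|a_\ell|\le(2F+B)/\tau\lesssim1$.

\medskip
\noindent\textbf{Step 2: Conclusion.}
Take $q=\log(8/\delta)\ge2$. We have $n_{\min}\ge1$ and $n_{\min}\gtrsim nh^d\oh\gtrsim\log(1/\delta)$, so $q\lesssim n_{\min}$. Our choice of $\hs\le1$ gives $r_q=\hs^\gamma+q\hs^\beta$. By \eqref{eq:moment} and Markov's inequality, the following holds on $\Omega$, outside an event of probability at most $e^{-q}=\delta/8$:
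\[
\cR(\hft)-\cR(\ft)\lesssim L^{-2\alpha/d}+\frac{\log(1/\delta)}{nh^d\oh}+\log^2(1/\delta)\,\hs^{2\beta}+\Big[\frac1{n_{\min}}+\hs^{2\gamma}\Big].
\]
The bracket is at most $2$, hence $\lesssim L^{-2\alpha/d}$ by \eqref{eq:scales}. (When $L\ge2$ and $\beta\le1$, it is also dominated by the last two terms of \eqref{eq:main}.) Thus $\P(\cB\cap\Omega)\le\delta/8$, which proves (i).

For (ii), take $q'=\log(8L/\delta)$. The hypothesis is $q'\hs^\beta\le c$, and it implies $r_{q'}\le c^{\gamma/\beta}+c$. Since $\oh\ge\tau$, \eqref{eq:omega} applies for $c$ small enough and gives $\P(\Omega^c)\le Le^{-q'}=\delta/8$. \qed

\section{Proof of Theorem 3: Lower bound}\label{app:lower}

We use Assouad's lemma in the following form \cite[Theorem~2.12]{Tsy}. Suppose that laws indexed by $\omega\in\{0,1\}^m$ have Kullback--Leibler divergence at most $\chi$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has worst-case expected Hamming loss at least $me^{-\chi}/4$.

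Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)^d$, an exponent $p\ge\beta$ and a small constant $\epsilon>0$. For an integer $k\ge1$, let
\[
f_\omega(x)=\epsilon k^{-p}\sum_{j\in\{0,\dots,k-1\}^d}\omega_j\,\varphi(kx-j).
\]
The bumps are supported in distinct cubes of side $1/k$. If all $|\omega_j|\le1$, every H\"older norm of $f_\omega$ of order at most $p$ is $\lesssim\epsilon$, uniformly in $k$.

Let $\omega\in\{0,1\}^{k^d}$ and $\ft=f_\omega$. Suppose that $N$ observations have regression function $f_\omega$ and that the law of the others does not depend on $\omega$. Take $k=\lceil N^{1/(2p+d)}\rceil$. Each bump has squared $\LL^2$ norm $\asymp k^{-2p-d}$, so neighboring laws have divergence $\lesssim Nk^{-2p-d}\le1$. Given $\wh f$, let $\wh\omega$ minimize $\|\wh f-f_\omega\|_{\LL^2(\mu)}$. Then $\|f_{\wh\omega}-f_\omega\|_{\LL^2(\mu)}\le2\|\wh f-f_\omega\|_{\LL^2(\mu)}$, and Assouad's lemma gives
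\begin{equation}\label{eq:assouad}
\max_\omega\ \E_\omega\|\wh f-f_\omega\|_{\LL^2(\mu)}^2\gtrsim k^d\,k^{-2p-d}\gtrsim N^{-\frac{2p}{2p+d}} .
\end{equation}
We apply this to two subfamilies of $\cF$.

\medskip
\noindent\textbf{Step 1: The pooled term.}
Take $p=\beta$ and $\fs=\ft=f_\omega$. Assumption~\ref{ass:transfer} holds with $a^\star=1$ and $b^\star=\ft$, so \eqref{eq:assouad} applies with $N=\ns+\nt$.

\medskip
\noindent\textbf{Step 2: The target term.}
Take $p=s$, $\fs=f_{(1,\dots,1)}$ and $\ft=f_\omega$. For $x'$ in the $j$th cube, set $a^\star(x')=\omega_j$ and $b^\star(x')=\ft(x')$. The left-hand side in Assumption~\ref{ass:transfer} is $|g(x)-g(x')|$, where $g=\ft-\omega_j\fs$. This function vanishes with its gradient on the $j$th cube, and its H\"older norm of order $\alpha\le s$ is $\lesssim\epsilon$. Since $\alpha\in[1,2]$, Taylor's formula gives $|g(x)-g(x')|\lesssim\epsilon|x-x'|^\alpha$. For small $\epsilon$ the pair thus lies in $\cF$, and \eqref{eq:assouad} applies with $N=\nt$.

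\medskip
\noindent Averaging the two lower bounds proves the theorem. \qed

\end{document}
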